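# Mesh Quality Functionals without Spurious Stationary Points: Classification and Application to Pre-Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for mesh quality stop at stationary points, which need not be optimal meshes. Luft and Schulz showed that every stationary point of their pre-shape parameterization tracking problem is optimal. We determine all smooth, frame independent, first order quality densities with this property. They are the rank-one convex densities whose principal stress map has rank at most one. In dimension three and higher, only convex functions of the cell volume qualify. On surfaces there is exactly one further family. It depends on two convex functions and contains the Dirichlet, Winslow, $L^p$-distortion and graph area functionals. If a term tracking a node density is added, only the volume functionals remain. Every strongly elliptic density outside the classification has, for suitable data, a strict local minimizer which is not global.

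## 1 Introduction

A mesh optimization routine usually terminates when its gradient is small. This says something about the mesh only if stationary points of the objective are good solutions. For the parameterization tracking problem of Luft and Schulz they are: a pre-shape which is stationary with respect to reparameterizations is a global minimizer [10, Prop. 3]. The consistency of the regularized shape gradient systems in [11] rests on this fact.

However, parameterization tracking sees only the volumes of cells. It does not distinguish a regular cell from a needle of the same volume. We therefore ask which other mesh quality functionals offer the same guarantee.

We answer this question for all functionals $\int_M W(D^\tau\varphi)$ with a smooth, frame independent density $W$, in every dimension $n\ge2$. No convexity or growth is assumed, and the guarantee is required for all shapes and all initial meshes. Write $J=\det F$. For $n\geq3$, the guarantee holds exactly if $W(F)$ is a convex function of $J$. For $n=2$, the only further solutions are

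$$
W(F)=c_0+c_1J+\min_{K_1K_2=K,\;K_1,K_2\ge1}\big[\Psi_1(K_1)+J\,\Psi_2(K_2)\big],
$$

where $K$ is the condition number of $F$ and $\Psi_1,\Psi_2$ are convex and nondecreasing (Theorem 4). In particular, no functional which prescribes both size and shape of cells has the property. For objectives containing the tracking term of [10], we prove a converse of [10, Prop. 3] in every dimension (Theorem 2).

**Literature Review.** Variational mesh generation goes back to Winslow [22]. For functionals combining size and shape control, and for the description of meshes by metrics, see [7, 8].

On surfaces, minimality or uniqueness of stationary diffeomorphisms is known for several particular energies. Coron and Hélein treated the Dirichlet energy [3]. Martin and Yao treated convex functions of the distortion [13], using the inequalities of Reich and Strebel [16]; see also [23], and [5, 15] for conformally invariant densities. Marković proved uniqueness of diffeomorphisms with minimal graph between closed surfaces of genus at least two with arbitrary metrics [12], and Sagman did so for the disk [18]. Such maps factor through an intermediate conformal structure, an idea due to Schoen [19]. Recently, Martin and Yao proved existence and uniqueness of the intermediate structure for the sum of two $L^p$-norms of distortion on closed hyperbolic surfaces [14, Thm. 1.6].

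These are the results closest to our Theorem 3, which allows two unrelated convex functions, arbitrary metrics and any compact oriented surface. Its proof borrows the use of a holomorphic quadratic differential, and the averaging over its trajectories, from this line of work. Several of the cited papers also treat existence or non-smooth maps, which we do not.

In higher dimensions, the identity of $S^n$ is an unstable harmonic map for $n\ge3$ [20]. In elasticity on flat domains, sufficient conditions for uniqueness or for the absence of non-global local minimizers are given in [9, 4]. We know of no earlier necessary and sufficient condition on the density.

## 2 General Theory for Fiber Stationary Points

**Mesh Quality Functionals.** Let $M$ be a compact, connected, oriented $C^\infty$-manifold of dimension $n\ge2$, possibly with boundary. Let $\varphi\in\operatorname{Emb}(M,\mathbb R^{n+1})$ be a pre-shape with shape $\Gamma=\varphi(M)$. Denote by $\operatorname{Diff}_0(M)$ the diffeomorphisms which are smoothly isotopic to the identity with $\partial M$ fixed pointwise. We call $\varphi\circ\operatorname{Diff}_0(M)$ the *fiber component* of $\varphi$. It consists of the meshes obtained by sliding the nodes along $\Gamma$.

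The initial mesh is described by a Riemannian metric $g$ on $M$, in which its cells are regular and of equal size. The volume form $dv_g$ corresponds to the initial node distribution $g^M ds$ of [10]. The desired mesh is described by a metric $h$ on $\Gamma$, for instance the one induced by $\mathbb R^{n+1}$. As in [10], $D^\tau\varphi\in GL^+(n)$ is the matrix of the differential of $\varphi$ in oriented orthonormal frames, here for $g$ and $h$.

**Definition 1 (Quality Densities and Principal Stresses).** A *quality density* is a function $W\in C^\infty(GL^+(n))$ with $W(RFR')=W(F)$ for all $R,R'\in SO(n)$. Its functional is

$$
\mathfrak J_W(\varphi)=\int_M W(D^\tau\varphi)\,dv_g .
$$

For $\lambda\in(0,\infty)^n$ put $w(\lambda)=W(\operatorname{diag}\lambda)$ and $J=\lambda_1\cdots\lambda_n$. The *principal stress map* $\sigma:(0,\infty)^n\to\mathbb R^n$ has components

$$
\sigma_i=\frac{\lambda_i}{J}\,\frac{\partial w}{\partial\lambda_i}.
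$$

The invariance makes the integrand independent of the frames. It implies that $W$ depends only on the singular values, that $w$ is symmetric, and that $DW(\operatorname{diag}\lambda)=\operatorname{diag}(\partial_iw)$.

Recall that $W$ is *rank-one convex* if $D^2W(F)[H,H]\ge0$ for all $F$ and all $H$ of rank one. It is *strongly elliptic at $F$* if these inequalities are strict at $F$.

**Definition 2 (Spurious Stationary Points and Invexity).** A pre-shape $\varphi$ is *fiber stationary* for a functional $\mathfrak J$ if $\frac{d}{ds}\big|_{s=0}\mathfrak J(\varphi\circ\psi_s)=0$ for the flow $\psi_s$ of every vector field on $M$ vanishing on $\partial M$. Such a point is *spurious* if it does not minimize $\mathfrak J$ on its fiber component. A quality density $W$ is *invex* if $\mathfrak J_W$ has no spurious stationary point for any $M$, $\Gamma$, $g$ and $h$.

Fiber stationarity means that the tangential component of the pre-shape derivative vanishes. The word invex is borrowed from nonlinear programming [2].

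In proofs we identify $\Gamma$ with $M$ by means of $\varphi$. Then $g$ and $h$ are two metrics on $M$, the given pre-shape is the identity, and its competitors are the maps $\psi\in\operatorname{Diff}_0(M)$.

**Example: Parameterization Tracking.** We say that $W$ is of *volume type* if $W(F)=w_0(\det F)$ with $w_0$ convex. For any quality density $W$ and a target $f\in C^\infty(\Gamma)$, put

$$
\mathfrak J_{W,f}(\varphi)=\mathfrak J_W(\varphi)-\int_M f\circ\varphi\,dv_g .
$$

Let $\rho_\varphi=(1/\det D^\tau\varphi)\circ\varphi^{-1}$ be the node density on $\Gamma$. For $w_0(J)=1/(2J)$ and the induced metric $h$, the functional $\mathfrak J_{W,f}$ equals the tracking objective $\frac12\int_\Gamma(\rho_\varphi-f)^2ds$ of [10], up to a constant on each fiber. The argument of [10, Prop. 3] extends directly.

**Proposition 1 (Densities of Volume Type).** *If $W$ is of volume type, then $\mathfrak J_{W,f}$ has no spurious stationary points, for any $g$, $h$ and $f$.*

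*Proof.* We have $\mathfrak J_{W,f}(\psi)=\int_M(U(\rho_\psi)-f\rho_\psi)\,dv_h$ with the convex function $U(\rho)=\rho\, w_0(1/\rho)$. Along the flow of a vector field $V$, the density $\rho=\rho_{\rm id}$ has derivative $-\operatorname{div}_h(\rho V)$. So stationarity gives $\rho\nabla(U'(\rho)-f)=0$, and $U'(\rho)-f$ is a constant $c$. By convexity,

$$
\mathfrak J_{W,f}(\psi)-\mathfrak J_{W,f}(\mathrm{id})\ge c\int_M(\rho_\psi-\rho)\,dv_h=0 .\qquad\square
$$

**Constructing Spurious Stationary Points.** Suppose that two stresses can be adjusted independently through the initial mesh. We use one of them to maintain equilibrium on a corrugated shape, and the other to make a shift by half a corrugation profitable.

Let $B\subset\mathbb R^n$ be the closed unit ball, and put

$$
u(\theta)=\tfrac14(\cos\theta+\cos2\theta),\qquad v(\theta)=\cos\theta-\cos2\theta .
$$

**Proposition 2 (Oscillating Data).** *Let $L(a,F,s)$ be smooth near $(a^0,I,0)\in\mathbb R^n\times\mathbb R^{n\times n}\times\mathbb R$. Assume that $\partial_FL(a,I,s)$ is always diagonal, and that $a\mapsto(\partial_{F_{11}}L,\partial_sL)(a,I,0)$ has rank two at $a^0$.*

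*Then for all small $\varepsilon>0$ there is a smooth $a^\varepsilon:\mathbb R\to\mathbb R^n$ with $a^\varepsilon=a^0+O(\varepsilon)$ uniformly, such that the identity is stationary, but not minimal, for*

$$
E(\psi)=\int_BL\big(a^\varepsilon(x_1),D\psi,\varepsilon u(\psi_1/\varepsilon)\big)\,dx,\qquad\psi\in\operatorname{Diff}_0(B).
$$

*If $\partial_F^2L(a^0,I,0)$ is positive on matrices of rank one, then $a^\varepsilon$ can be chosen such that the identity is also a strict local minimizer in the $C^1$-topology.*

*Proof.* We first fix a large parameter $\Lambda\ge1$. Then we take $\varepsilon$ small depending on $\Lambda$, in particular with $\varepsilon\Lambda\le1$. The constants $c,C$ depend on neither. Write $\theta=x_1/\varepsilon$.

*Stationarity.* Let $(P_0,S_0)=(\partial_{F_{11}}L,\partial_sL)(a^0,I,0)$ and set

$$
S(\theta)=S_0+\varepsilon\Lambda v(\theta),\qquad P(\theta)=P_0+\varepsilon\int_0^\theta Su' .
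$$

Since $Su'$ is odd and periodic, $P$ is periodic and $|P-P_0|\le C\varepsilon$. The implicit function theorem yields a smooth, $2\pi\varepsilon$-periodic $a^\varepsilon$ with $|a^\varepsilon-a^0|\le C\Lambda\varepsilon$ and

$$
(\partial_{F_{11}}L,\partial_sL)\big(a^\varepsilon(x_1),I,\varepsilon u(\theta)\big)=(P(\theta),S(\theta)).
$$

Let $V$ vanish on $\partial B$. The first variation of $E$ at the identity in direction $V$ is

$$
\int_B\Big(P\,\partial_1V_1+Su'V_1+\sum_{i\ge2}\partial_{F_{ii}}L\;\partial_iV_i\Big)dx .
$$

It vanishes, because $\partial_{x_1}P=Su'$ and all coefficients depend only on $x_1$.

*A better competitor.* The mean of $v(\theta)\big(u(\theta+z)-u(\theta)\big)$ over a period in $\theta$ is

$$
G(z)=\tfrac18(\cos z-\cos2z),\qquad G(\pi)=-\tfrac14 .
$$

Fix $z\in C_c^\infty(\operatorname{int}B)$ which equals $\pi$ on so large a part of $B$ that $\int_BG(z(x))\,dx<0$. For small $\varepsilon$, the map $\psi(x)=(x_1+\varepsilon z(x),x_2,\dots,x_n)$ lies in $\operatorname{Diff}_0(B)$. Taylor expansion of $L$ in $(F,s)$ gives

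$$
E(\psi)-E(\mathrm{id})\le\varepsilon\int_B\Big(P\,\partial_1z+S\big(u(\theta+z)-u(\theta)\big)\Big)dx+C\varepsilon^2 .
$$

Here $|\int P\,\partial_1z|=|\int(P-P_0)\partial_1z|\le C\varepsilon$. If $\tilde u$ is a primitive of $u$, then

$$
u(\theta+z)-u(\theta)=\varepsilon\,\partial_1\big[\tilde u(\theta+z)-\tilde u(\theta)\big]-\varepsilon\,u(\theta+z)\,\partial_1z ,
$$

so the integral of the left side is also at most $C\varepsilon$ in absolute value. The Riemann–Lebesgue lemma now gives

$$
\limsup_{\varepsilon\to0}\frac{E(\psi)-E(\mathrm{id})}{\varepsilon^2}\le\Lambda\int_BG(z)\,dx+C .
$$

This is negative for large $\Lambda$.

*Local minimality.* The second variation at the identity is

$$
Q(V)=\int_B\Big(\partial_F^2L[DV,DV]+2u'V_1\,\partial_s\partial_FL[DV]+(u'V_1)^2\partial_s^2L+\varepsilon^{-1}Su''V_1^2\Big)dx .
$$

Below, norms are taken in $L^2(B)$. By Plancherel's theorem and the additional hypothesis, the first term is at least $3c\|DV\|^2$, for some $c>0$, when its coefficients are frozen at $(a^0,I,0)$. So it is at least $2c\|DV\|^2$ for small $\varepsilon$.

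Next, $vu''=\frac38+\Theta'$ with $\Theta$ periodic. Integration by parts gives

$$
\varepsilon^{-1}\int_BSu''V_1^2=\frac{3\Lambda}8\|V_1\|^2-2\int_B(S_0u'+\varepsilon\Lambda\Theta)\,V_1\,\partial_1V_1 .
$$

Hence, for large $\Lambda$,

$$
Q(V)\ge2c\|DV\|^2-C\|DV\|\|V_1\|+\big(\tfrac38\Lambda-C\big)\|V_1\|^2\ge c\|DV\|^2 .
$$

For fixed $\varepsilon$, the remainder in the second order expansion of $E(\mathrm{id}+V)$ is $O(\|V\|_{C^1}\|V\|_{H^1}^2)$. Poincaré's inequality finishes the proof. $\square$

**Theorem 1 (Necessary Conditions for Invexity).** *Let $W$ be a quality density which is not rank-one convex, or which satisfies $\operatorname{rank}D\sigma(\lambda)\ge2$ at some $\lambda$. Then $\mathfrak J_W$ has a spurious stationary point $\varphi$ for $M=B$, a suitable metric $g$, and a shape with its induced metric.*

*In the second case, the singular values of $D^\tau\varphi$ can be taken uniformly as close to those of $\operatorname{diag}\lambda$ as desired. If moreover $W$ is strongly elliptic at $\operatorname{diag}\lambda$, then $\varphi$ can be taken to be a strict $C^1$-local minimizer in its fiber component.*

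*Proof.* For Euclidean $g$, every linear pre-shape $x\mapsto(Fx,0)$ is fiber stationary. If it is minimal, its second variation is nonnegative. This implies the Legendre–Hadamard condition $D^2W(F)[H,H]\ge0$ for $H$ of rank one, which settles the first case.

In the second case we may assume, by symmetry, that $d\sigma_1\wedge d\sigma_2\neq0$ at $\lambda$. Let $b(y_1)=1+\varepsilon u(y_1/\varepsilon)$, so that $|b'|\le\frac34$. The map

$$
\varphi(y)=\Big(b(y_1)\cos y_2,\ b(y_1)\sin y_2,\ \int_0^{y_1}\sqrt{1-b'^2},\ y_3,\dots,y_n\Big)
$$

embeds $B$ in $\mathbb R^{n+1}$. Its induced metric is $h=dy_1^2+b^2dy_2^2+\sum_{i\ge3}dy_i^2$.

For $g=\sum_ia_i^\varepsilon(x_1)^{-2}dx_i^2$, we have $\mathfrak J_W(\varphi\circ\psi)=E(\psi)$ with

$$
L(a,F,s)=\frac{W\big(\operatorname{diag}(1,1+s,1,\dots,1)\,F\operatorname{diag}a\big)}{a_1\cdots a_n}.
$$

The matrix $\partial_FL(a,I,s)$ is diagonal, and $(\partial_{F_{11}}L,\partial_sL)(a,I,0)=(\sigma_1(a),\sigma_2(a))$. So Proposition 2 applies with $a^0=\lambda$. $\square$

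**Remark 1 (Closed Shapes).** For $1/\varepsilon\in\mathbb N$, the metrics in this proof descend to the torus $\mathbb R^n/2\pi\mathbb Z^n$. The identity remains stationary, and the better competitor extends by the identity. So the same conditions are necessary if Definition 2 is restricted to closed $M$.

**Theorem 2 (Characterization of Parameterization Tracking).** *For a quality density $W$ in any dimension $n\ge2$, the following are equivalent.*

*(i) $\mathfrak J_{W,f}$ has no spurious stationary points, for all shapes with their induced metrics, all $g$, and all targets $f>0$ with $\int_\Gamma f\,ds=\int_Mdv_g$.*

*(ii) $W$ is of volume type.*

*Proof.* By Proposition 1, (ii) implies (i). Assume (i), and suppose that $d\sigma_1\wedge dJ\ne0$ at some point $a^0$.

Take the flat shape $B\times\{0\}$, the metric $g=\sum_ia_i^\varepsilon(x_1)^{-2}dx_i^2$, and the target $f=f_0+\varepsilon u(y_1/\varepsilon)$. Up to an additive constant, $\mathfrak J_{W,f}=E$ with

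$$
L(a,F,s)=\frac{W(F\operatorname{diag}a)-s}{a_1\cdots a_n},\qquad(\partial_{F_{11}}L,\partial_sL)(a,I,0)=\Big(\sigma_1(a),-\frac1{J(a)}\Big).
$$

Proposition 2 gives a spurious stationary point. The constant $f_0$ required by the normalization tends to $1/J(a^0)$, so $f>0$ for small $\varepsilon$. This contradicts (i).

Hence $d\sigma_1\wedge dJ=0$ everywhere. The level sets of $J$ are connected, so $\sigma_1$ is a function of $J$. By symmetry all $\sigma_i$ equal this function. Thus $dw=\sigma_1\,dJ$ and $W=w_0(\det F)$. Finally, constant targets and the first paragraph of the proof of Theorem 1 show that $W$ is rank-one convex. This means that $w_0$ is convex. $\square$

**Solving the Rank Condition.** We return to $\mathfrak J_W$ and determine the densities left by Theorem 1.

**Proposition 3 (Rigidity in Higher Dimensions).** *If $n\ge3$ and $\operatorname{rank}D\sigma\le1$ everywhere, then $W$ is a function of $\det F$.*

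*Proof.* Fix $J$. On the hyperplane $H=\{x\in\mathbb R^n:\sum x_i=0\}$ define

$$
\chi(x)=w(J^{1/n}e^{x_1},\dots,J^{1/n}e^{x_n}).
$$

Its gradient is the orthogonal projection of $J\sigma$ to $H$, so its Hessian has rank at most one. By the Gauss equation, the graph of $\chi$ is a complete flat hypersurface of $H\times\mathbb R$.

By the theorem of Hartman and Nirenberg [6], a complete flat Euclidean hypersurface is a cylinder over a plane curve. So the derivatives of $\chi$ along some $(n-2)$-dimensional subspace are constant. This means that $\nabla\chi$ takes its values in an affine line.

Since $\chi$ is invariant under permutations of the coordinates, $\nabla\chi(0)=0$. The values of $\nabla\chi$ therefore span a permutation invariant subspace of dimension at most one. The symmetric group acts irreducibly on $H$, and $\dim H\ge2$. Hence $\nabla\chi=0$. $\square$

For $n=2$ we use the coordinates $\kappa=\log(\lambda_1/\lambda_2)$ and $J$, and we write

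$$
r=\partial_\kappa w,\qquad t=r/J,\qquad\text{so that}\qquad\sigma_1=\partial_Jw+t,\quad\sigma_2=\partial_Jw-t. \tag{1}
$$

For a matrix $F$ these quantities are evaluated at its ordered singular values $\lambda_1\ge\lambda_2$. With $K=\lambda_1/\lambda_2$, the operator norm satisfies $\|F\|^2=JK$.

**Definition 3 (Densities of Conformal Type).** A quality density on $GL^+(2)$ is of *conformal type* if

$$
W(F)=c_0+c_1J+\min_{K_1K_2=K,\;K_1,K_2\ge1}\big[\Psi_1(K_1)+J\,\Psi_2(K_2)\big] \tag{2}
$$

with $c_0,c_1\in\mathbb R$ and convex, lower semicontinuous functions $\Psi_i:[1,\infty)\to[0,\infty]$ satisfying $\Psi_i(1)=0$.

The term $c_0+c_1J$ adds a constant to $\mathfrak J_W$ on each fiber and a constant vector to $\sigma$. It does not affect rank-one convexity.

**Proposition 4 (Structure in Two Dimensions).** *Let $n=2$, and let $W$ be a quality density which is not of volume type. Then $W$ is of conformal type if and only if it is rank-one convex and $\operatorname{rank}D\sigma\le1$ everywhere.*

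*In this case, after subtracting a suitable $c_0+c_1J$, we have $W\ge0$, and there are continuous functions $k_i:[0,\infty)\to[1,\infty)$ and $A_i:[0,\infty)\to\mathbb R$, smooth on $(0,\infty)$, with the following properties.*

*(a) $k_1(0)=1$ and $A_1(0)=A_2(0)=0$.*

*(b) If $r(F)>0$, then $K=k_1(r(F))\,k_2(t(F))$. If $r(F)=0$, then $W(F)=0$. Negative values of $r(F)$ do not occur.*

*(c) For all $F\in GL^+(2)$ and all $r,t\ge0$,*

$$
W(F)\ge2\sqrt{\frac{r}{k_1(r)}}\sqrt{\frac{t}{k_2(t)}}\;\|F\|-A_1(r)-A_2(t)\det F, \tag{3}
$$

*with equality for $r=r(F)$ and $t=t(F)$.*

*Proof.* In Steps 1 to 3 we assume rank-one convexity and the rank condition.

*Step 1: separation of variables.* The matrices $\sqrt J\begin{pmatrix}1&\gamma\\0&1\end{pmatrix}$ form a rank-one line, on which $|\gamma|=2\sinh(\kappa/2)$. Along this line $W$ is an even convex function $\chi(\gamma)$. For $\kappa\ge0$ we get

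$$
r=\chi'\big(2\sinh(\kappa/2)\big)\cosh(\kappa/2)\ge0 .
$$

So for fixed $J$ there are two possibilities. Either $r\equiv0$, or $\{\kappa>0:r>0\}$ is a half-line on which $r$ increases from $0$ to $\infty$ with $\partial_\kappa r>0$.

Let $\mathcal O$ be the open set of those $J$ for which the second possibility occurs. It is nonempty, since $W$ is not of volume type. Let $\mathcal O_0$ be a component of $\mathcal O$. On $\{\kappa>0,\ r>0,\ J\in\mathcal O_0\}$, both $(r,J)$ and $(t,J)$ are global coordinates with range $(0,\infty)\times\mathcal O_0$.

By (1), the rank condition reads $d(\partial_Jw)\wedge dt=0$. Hence $\partial_Jw=\bar\sigma(t)$ for a smooth function $\bar\sigma$ on $(0,\infty)$. Since $dw=r\,d\kappa+\bar\sigma(r/J)\,dJ$ is closed, we have $\partial_J\kappa=-\bar\sigma'(r/J)/J$ in the coordinates $(r,J)$. Choose $\kappa_2$ with $t\kappa_2'(t)=\bar\sigma'(t)$. Then

$$
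\kappa=\kappa_1(r)+\kappa_2(t) \tag{4}
$$

with $\kappa_1,\kappa_2$ smooth on $(0,\infty)$.

Suppose that $\mathcal O_0$ has an endpoint $J_0\in(0,\infty)$. The identity $\partial_\kappa w\big(\kappa_1(1)+\kappa_2(1/J),J\big)=1$ persists at $J_0$ by continuity. This gives $J_0\in\mathcal O$, a contradiction. So $\mathcal O_0=(0,\infty)$, and $r$ and $t$ range independently over $(0,\infty)$.

*Step 2: monotonicity.* Put $\beta_i(s)=s\kappa_i'(s)$. From $\partial_\kappa r>0$ we get $\beta_1(r)+\beta_2(t)>0$ for all $r,t>0$.

If $\beta_1(r_0)<0$ for some $r_0$, then $\beta_2>|\beta_1(r_0)|$ everywhere, and $\kappa_2(t)\to-\infty$ as $t\to0$. This contradicts $\kappa>0$ in (4). So $\beta_1\ge0$, and in the same way $\beta_2\ge0$.

The $\kappa_i$ are thus nondecreasing, and they have finite limits at $0$ because their sum is positive. We normalize $\kappa_1(0)=0$, so that $\kappa_2(0)\ge0$, and put $k_i=e^{\kappa_i}$.

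Differentiating (4) and $J=r/t$ gives

$$
d\kappa=\beta_1\,d\log r+\beta_2\,d\log t,\qquad d\log J=d\log r-d\log t .
$$

Moreover $d\sigma_1=(\beta_2+1)\,dt$ and $d\sigma_2=(\beta_2-1)\,dt$. Evaluating on $\lambda_1\partial_1$ and $\lambda_2\partial_2$, we find

$$
\frac{\lambda_1^2}{J}\,\partial_1^2w=\lambda_1\partial_1\sigma_1=t\,\frac{(1-\beta_1)(1+\beta_2)}{\beta_1+\beta_2},\qquad
\frac{\lambda_2^2}{J}\,\partial_2^2w=\lambda_2\partial_2\sigma_2=t\,\frac{(1+\beta_1)(1-\beta_2)}{\beta_1+\beta_2}. \tag{5}
$$

Both expressions are nonnegative by rank-one convexity. Hence $0\le\beta_i\le1$.

*Step 3: the representation.* Put $m_i(s)=\int_0^s\beta_i$. Integrating $r\,d\kappa$ at fixed $J$ gives

$$
w(\kappa,J)-w(0,J)=m_1(r)+J\,m_2(t).
$$

Where $r>0$, the differential of the right side is $r\,d\kappa+m_2(t)\,dJ$. So $\frac d{dJ}w(0,J)=\bar\sigma(t)-m_2(t)$. This is constant, because $\bar\sigma'=\beta_2$. We subtract the affine function $w(0,J)$ and obtain $W=m_1(r)+Jm_2(t)\ge0$. Together with (4), this proves (b).

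Now define

$$
\ell_i(s,K)=m_i(s)+s\Big(\frac K{k_i(s)}-1\Big),\qquad\Psi_i(K)=\sup_{s\ge0}\ell_i(s,K),\qquad A_i(s)=s-m_i(s).
$$

Then (a) holds, and the $\Psi_i$ are convex, lower semicontinuous and nonnegative. We have

$$
\partial_s\ell_i(s,K)=(1-\beta_i(s))\Big(\frac K{k_i(s)}-1\Big). \tag{6}
$$

Since $k_i$ is nondecreasing, it follows that $\Psi_i(k_i(s))=m_i(s)$, and that $\Psi_i=0$ on $[1,k_i(0)]$.

For any factorization $K=K_1K_2$ with $K_i\ge1$ and any $r,t\ge0$,

$$
\begin{aligned}
\Psi_1(K_1)+J\Psi_2(K_2)&\ge\ell_1(r,K_1)+J\ell_2(t,K_2)\\
&=\frac{rK_1}{k_1(r)}+\frac{tJK_2}{k_2(t)}-A_1(r)-JA_2(t)\\
&\ge2\sqrt{\frac{rt\,JK}{k_1(r)k_2(t)}}-A_1(r)-JA_2(t).
\end{aligned} \tag{7}
$$

For $r=r(F)$ and $t=t(F)$, the last line equals $2r-A_1(r)-JA_2(t)=W(F)$. The left side attains this value at $(K_1,K_2)=(k_1(r),k_2(t))$ if $r>0$. If $r=0$, then $K\le k_2(0)$, and it attains this value at $(1,K)$. This proves (2), and then (7) proves (c).

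*Step 4: the converse.* Let $W$ be given by (2), with $c_0=c_1=0$. Extend $\Psi_2$ by zero to $(0,1]$. Both $\Psi_i$ are nondecreasing, so

$$
W(F)=\omega(\|F\|,\det F),\qquad\omega(\lambda,J)=\inf_{K_1\ge1}\Big[\Psi_1(K_1)+J\Psi_2\Big(\frac{\lambda^2/K_1}{J}\Big)\Big].
$$

The function $\lambda^2/K_1$ is convex. The function $J\Psi_2(s/J)$ is convex in $(s,J)$ and nondecreasing in $s$. So the bracket is convex in $(K_1,\lambda,J)$, and $\omega$ is convex and nondecreasing in $\lambda$. Since $\det$ is affine on rank-one lines, $W$ is rank-one convex.

Consider a point with $\kappa>0$ and $t>0$, and an optimal factorization $K_i=e^{x_i}$ there. The function $\chi_2(x)=\Psi_2(e^x)$ is convex, and

$$
w(\kappa',J')\le\Psi_1(K_1)+J'\chi_2(\kappa'-x_1)\qquad\text{for all }\kappa',J'>0,
$$

with equality at the given point. Hence $\partial_Jw=\chi_2(x_2)$, and $t$ is a subgradient of $\chi_2$ at $x_2$.

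As $\Psi_2$ is convex, $\chi_2$ is not affine with positive slope on any interval. So $t$ determines $x_2$, and with it $\partial_Jw$. The image of $\{\kappa>0,\ t>0\}$ under $(t,\partial_Jw)$ thus lies in a graph, which forces $\operatorname{rank}D\sigma\le1$ there. The same bound is clear in the interior of $\{t=0\}$. By continuity and symmetry it holds everywhere. $\square$

**Global Minimality on Surfaces.** It remains to show that densities of conformal type are invex. We use three classical facts.

* **(F1)** A continuous Riemannian metric on an oriented surface defines a complex structure. Its charts are locally quasiconformal, and conformal for the metric almost everywhere. A $K$-quasiconformal map and its inverse are locally Hölder continuous with exponent $1/K$ [1, Chs. 3 and 5].
* **(F2)** A continuous function which is holomorphic off its zero set is holomorphic. This is Radó's theorem [17, Ch. 12].
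* **(F3)** Let $q\not\equiv0$ be a holomorphic quadratic differential on a Riemann surface. A horizontal arc of $q$ has the least $|q|^{1/2}$-length among the curves homotopic to it with fixed endpoints. This is [21, §16], applied on the universal cover.

**Theorem 3 (Densities of Conformal Type are Invex).** *Let $n=2$ and let $W$ be of conformal type. Then, for all $M$, $g$ and $h$, every fiber stationary point of $\mathfrak J_W$ minimizes $\mathfrak J_W$ on its fiber component.*

*Proof.* By Proposition 1 we may assume that $W$ is not of volume type. We normalize it as in Proposition 4.

Let $\mathrm{id}:(M,g)\to(M,h)$ be stationary, with singular values $\lambda_1\ge\lambda_2$. Then $r$ and $t$ become Lipschitz functions on $M$. Put $\Omega=\{r>0\}$ and $Z=M\setminus\Omega$. If $\Omega$ is empty, then $\mathfrak J_W(\mathrm{id})=0$, which is minimal. So assume $\Omega\neq\emptyset$.

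*Step 1: a lower bound.* On $\Omega$ we have $\lambda_1>\lambda_2$. Locally there is a smooth, oriented, $g$-orthonormal coframe $\omega^1,\omega^2$, unique up to a common sign, with $h=\lambda_1^2(\omega^1)^2+\lambda_2^2(\omega^2)^2$. Define

$$
\xi=\sqrt{r\,k_1(r)}\;\omega^1,\qquad\eta=\sqrt{r/k_1(r)}\;\omega^2,
$$

and extend both forms by zero to $Z$. Then $|\xi(\cdot)|$ and $|\eta(\cdot)|$ are continuous functions on $TM$. Using $\lambda_1^2=JK$, $\lambda_2^2=J/K$ and Proposition 4 (b), we find

$$
\xi\wedge\eta=r\,dv_g,\qquad|\eta|_g^2=\frac r{k_1(r)},\qquad|\xi|_h^2=\frac t{k_2(t)},\qquad|\eta|_h^2=t\,k_2(t).
$$

Let $\psi\in\operatorname{Diff}_0(M)$. At each point $x$, apply (3) to $F=D^\tau\psi(x)$ with the parameters $r(x)$ and $t(\psi(x))$. We also have

$$
|\psi^*\xi\wedge\eta|\le\|F\|\;|\xi|_h(\psi(x))\;|\eta|_g(x)\;dv_g. \tag{8}
$$

Put $N(\psi)=\int_M|\psi^*\xi\wedge\eta|$. Integration and a change of variables in the last term of (3) give

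$$
\mathfrak J_W(\psi)\ge2N(\psi)-\int_MA_1(r)\,dv_g-\int_MA_2(t)\,dv_h ,
$$

with equality for the identity. Therefore

$$
\mathfrak J_W(\psi)-\mathfrak J_W(\mathrm{id})\ge2\big(N(\psi)-N(\mathrm{id})\big). \tag{9}
$$

We have to show $N(\psi)\ge N(\mathrm{id})$.

*Step 2: both forms are closed.* Let $V$ be a vector field supported in a disk in $\Omega\cap\operatorname{int}M$, with flow $\psi_s$. For $\psi=\psi_s$, both sides of (9) are smooth in $s$ near $0$ and vanish at $0$. So their derivatives at $0$ agree. By stationarity, Cartan's formula and Stokes' theorem,

$$
0=\int_M\mathcal L_V\xi\wedge\eta=-\int_M\big(\xi(V)\,d\eta+\eta(V)\,d\xi\big).
$$

The functions $\xi(V)$ and $\eta(V)$ can be chosen independently. Hence $d\xi=d\eta=0$ on $\Omega$.

*Step 3: a holomorphic differential.* Define a metric by

$$
\hat g=k_1(r)(\omega^1)^2+k_1(r)^{-1}(\omega^2)^2\ \text{ on }\Omega,\qquad\hat g=g\ \text{ on }Z .
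$$

It is continuous because $k_1(0)=1$. By (F1) it makes $\operatorname{int}M$ a Riemann surface $\Sigma$.

Since $\xi^2+\eta^2=r\hat g$, the local primitives of $\xi+i\eta$ are holomorphic charts on $\Omega\cap\Sigma$. Thus $q=(\xi+i\eta)^2$ is a holomorphic quadratic differential there. It has no zeros, and its area form is $r\,dv_g$. We claim that its extension by zero is holomorphic on $\Sigma$.

Let $p\in Z\cap\Sigma$, let $\zeta$ be a chart of $\Sigma$ at $p$, and write $q=\Phi\,d\zeta^2$. Since $\hat g(p)=g(p)$, the chart is $\frac54$-quasiconformal with respect to $g$ near $p$. So $\zeta^{-1}$ is Hölder continuous with exponent $\frac45$ near $\zeta(p)$.

Take $\zeta_0\in\zeta(\Omega)$ close to $\zeta(p)$. Let $R$ be its distance to $\zeta(Z)$, and let $D$ be the open disk of radius $R$ around $\zeta_0$. The set $\zeta^{-1}(D)$ has diameter at most $CR^{4/5}$, and its closure meets $Z$. As $r$ is Lipschitz, $r\le CR^{4/5}$ on this set. The mean value inequality gives

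$$
\pi R^2|\Phi(\zeta_0)|\le\int_D|\Phi|=\int_{\zeta^{-1}(D)}r\,dv_g\le CR^{12/5}.
$$

So $\Phi$ is continuous near $\zeta(p)$, and (F2) proves the claim. In particular, $Z\cap\Sigma$ is discrete.

*Step 4: comparison along trajectories.* Let $\gamma$ be a horizontal arc in $\Omega\cap\Sigma$, that is, an immersed arc with $\eta(\dot\gamma)=0$. Let $\gamma'$ be a piecewise smooth curve in $\operatorname{int}M$ homotopic to $\gamma$ with fixed endpoints. Then

$$
\int_{\gamma'}|\xi|\ge\int_\gamma|\xi|. \tag{10}
$$

Indeed, by a $C^1$-small perturbation we may assume that $\gamma'$ avoids $Z$. For $\delta>0$, the differential $(\xi+i\delta\eta)^2$ is holomorphic on the Riemann surface obtained from $\Sigma$ by the corresponding affine stretch of the natural charts of $q$. It has $\gamma$ as a horizontal arc. So (F3) gives $\int_{\gamma'}\sqrt{\xi^2+\delta^2\eta^2}\ge\int_\gamma|\xi|$, and we let $\delta\to0$.

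Let $Y$ be the double cover of $\Omega\cap\Sigma$ on which the sign of $(\xi,\eta)$ is chosen. Define a vector field $X$ on $Y$ by $\xi(X)=1$ and $\eta(X)=0$. Its local flow $T_s$ preserves the finite measure $\mu=\xi\wedge\eta$, because $\iota_X\mu=\eta$ is closed. With $\vartheta=|\psi^*\xi(X)|$ we have

$$
2N(\psi)=\int_Y\vartheta\,d\mu,\qquad2N(\mathrm{id})=\mu(Y).
$$

Choose an isotopy from the identity to $\psi$ which fixes $\partial M$. Let $\Delta(p)$ be the integral of $|\xi|$ along the track of $p$. Then $\Delta$ is continuous on $M$ and vanishes on $\partial M$.

Apply (10) to a segment of a trajectory of $X$, with $\gamma'$ consisting of its image under $\psi$ and the tracks of its two endpoints. This gives

$$
\int_{s_0}^{s_1}\vartheta(T_sp)\,ds\ge s_1-s_0-\Delta(T_{s_0}p)-\Delta(T_{s_1}p). \tag{11}
$$

*Step 5: averaging.* Let $I_p$ be the maximal interval of existence of $s\mapsto T_sp$. We split $Y$ into three invariant sets.

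Let $Y_\infty$ be the set where $I_p=\mathbb R$. Integrating (11) with $s_0=0$ over it gives

$$
s_1\int_{Y_\infty}\vartheta\,d\mu\ge(s_1-2\max\Delta)\,\mu(Y_\infty).
$$

Letting $s_1\to\infty$, we obtain $\int_{Y_\infty}\vartheta\,d\mu\ge\mu(Y_\infty)$.

The set where $I_p$ is a half-line is null. Indeed, the sets $\{\inf I_p=-\infty,\ j<\sup I_p\le j+1\}$, $j=0,1,\dots$, are disjoint and have equal measure, while $\mu$ is finite. The opposite half-lines are treated in the same way.

Let $Y_b$ be the set where $I_p$ is bounded. Each end of such a trajectory has finite $|q|^{1/2}$-length. So it either converges to a zero of $q$ in $\Sigma$ or eventually leaves every compact subset of $\Sigma$. Only countably many trajectories end at zeros, and they form a null set. On all other trajectories in $Y_b$, the function $\Delta$ tends to zero at both ends, and (11) gives $\int_{I_p}\vartheta(T_sp)\,ds\ge|I_p|$.

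The map $(p,s)\mapsto(T_sp,-s)$ preserves $\mu\otimes ds$ and $|I_p|$. Hence

$$
\int_{Y_b}\vartheta\,d\mu=\int_{Y_b}\frac1{|I_p|}\int_{I_p}\vartheta(T_sp)\,ds\,d\mu(p)\ge\mu(Y_b).
$$

Altogether $N(\psi)\ge N(\mathrm{id})$, and (9) proves the theorem. $\square$

**Corollary 1 (Uniqueness of Stationary Meshes).** *Let $W$ be of conformal type, with $\partial^2w/\partial\lambda_1^2>0$ whenever $\lambda_1\ne\lambda_2$. If $M$ is neither a sphere nor a torus, then each fiber component contains at most one fiber stationary point of $\mathfrak J_W$.*

*Proof.* A density of both conformal and volume type is affine in $J$, which the hypothesis excludes. So we can use the notation of the last two proofs. By (5) and the symmetry of $w$, we have $\beta_i<1$. Also $k_2(0)=1$, since otherwise the normalized density would vanish on an open set. Thus $W(F)=0$ only for $K=1$.

Let $\mathrm{id}$ and $\psi$ be stationary, so that both are minimizers. We show that $\psi$ is conformal for $\hat g$. If $\Omega=\emptyset$, both maps are conformal from $g=\hat g$ to $h$, and the claim follows.

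Otherwise the pointwise estimates behind (9) are equalities. Take $x\in\Omega\cap\psi^{-1}(\Omega)$, and write $F=D^\tau\psi(x)$ in the principal frames at $x$ and $\psi(x)$. Equality in (8) gives $|F_{11}|=\|F\|$. So $F$ is diagonal and $F_{11}/F_{22}=K$.

Equality in the first line of (7), together with (6), shows that an optimal factorization of $K$ has $K_1=k_1(r(x))$ and $K_2=k_2(t(\psi(x)))$. By the formulas in Step 1, $\psi^*(\xi+i\eta)$ is then a real multiple of $\xi+i\eta$ at $x$. Thus $\psi$ is holomorphic off a discrete set, and hence on $\Sigma$.

A conformal automorphism of a closed surface of genus at least two which is isotopic to the identity equals the identity. If $\partial M\ne\emptyset$, extend $\hat g$ continuously across the boundary and take a complex chart $\zeta$ at a boundary point. The function $\zeta\circ\psi-\zeta$, extended by zero outside $M$, is holomorphic near this point by (F2). So it vanishes there, and $\psi=\mathrm{id}$ by the identity theorem. $\square$

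**Theorem 4 (Classification of Invex Quality Densities).** *For a quality density $W$ in dimension $n\ge2$, the following are equivalent.*

*(i) $W$ is invex.*

*(ii) $\mathfrak J_W$ has no spurious stationary points for $M=B$, all metrics $g$, and all shapes with their induced metrics.*

*(iii) $W$ is rank-one convex, and $\operatorname{rank}D\sigma\le1$ everywhere.*

*(iv) $W$ is of volume type, or $n=2$ and $W$ is of conformal type.*

*If $W$ is strongly elliptic everywhere and these conditions fail, then for some data as in (ii) there is a strict $C^1$-local minimizer which is not minimal in its fiber component.*

*Proof.* Clearly (i) implies (ii). Theorem 1 shows that (ii) implies (iii), and it gives the last assertion. Propositions 3 and 4 show that (iii) implies (iv), since a rank-one convex function of $\det F$ is of volume type. Proposition 1 and Theorem 3 show that (iv) implies (i). $\square$

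## 3 Tests of Mesh Quality Functionals using the Classification

The criterion can be checked by hand, so the following tests are analytic. We write $|F|$ for the Frobenius norm. We begin with densities which single out one ideal cell.

**Corollary 2 (Simultaneous Control of Size and Shape).** *If $w$ has a strict local minimum at $(1,\dots,1)$, then $W$ is not invex. If the Hessian of $w$ is positive definite there, then for suitable data $\mathfrak J_W$ has non-global strict $C^1$-local minimizers, with $D^\tau\varphi$ uniformly as close to $SO(n)$ as desired.*

*Proof.* A density of volume type is constant on $\{J=1\}$. A density of conformal type is affine in $J$ on $\{\lambda_1=\lambda_2\}$. So neither has a strict local minimum at $(1,\dots,1)$.

In the nondegenerate case, $D\sigma=D^2w$ has rank $n$ at this point. Moreover $W\ge W(I)+c\operatorname{dist}^2(\cdot,SO(n))$ near $I$, for some $c>0$. This gives $D^2W(I)[H,H]\ge\frac c2|H+H^T|^2$, so $W$ is strongly elliptic at $I$. Now apply Theorem 1. $\square$

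This covers the symmetric Dirichlet density $|F|^2+|F^{-1}|^2$ and the density $\sum(\lambda_i-1)^2$ in every dimension.

Our second test is Huang's density [7, 8],

$$
\alpha J|F^{-1}|^{np}+(1-2\alpha)n^{np/2}J^{1-p},\qquad0<\alpha\le\tfrac12,\quad p>1 .
$$

It is not a function of $J$ alone. On multiples of the identity it is a positive multiple of $J^{1-p}$, which is not affine. So it is not invex in any dimension.

Our third test is Winslow's density $J|F^{-1}|^2$. Its stresses are $\sigma_i=\sum_j\lambda_j^{-2}-2\lambda_i^{-2}$. So $D\sigma$ has rank one for $n=2$ and rank $n$ for $n\ge3$. Since $D^2W(I)[H,H]=2|H|^2$ for $H$ of rank one, there are non-global strict local minimizers for every $n\ge3$.

For $n=2$, Winslow's density equals $2\cosh\kappa$, and it is invex. More generally, if one $\Psi_i$ is infinite on $(1,\infty)$, then (2) gives the densities $\Psi(K)$ and $J\Psi(K)$. These include the $L^p$-distortion $\cosh^p\kappa$ for $p\ge1$ and the Dirichlet density $|F|^2=2J\cosh\kappa$.

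Invexity is not preserved under sums. The average of the Dirichlet and Winslow densities is $(1+J)\cosh\kappa$. Here $\partial_Jw=\cosh\kappa$ and $t=(1+1/J)\sinh\kappa$ are independent for $\kappa\ne0$, so this density is not invex.

Finally, take $\Psi_1(K)=\Psi_2(K)=\frac12(K^p+K^{-p})-1$ with $p\ge1$, and $c_0=c_1=1$. The inequality of arithmetic and geometric means evaluates (2) as

$$
W_p(F)=\sqrt{1+J^2+J(K^p+K^{-p})}.
$$

This is smooth, because $\cosh p\kappa$ is a smooth function of $\cosh\kappa=|F|^2/(2J)$. Here $\beta_i=\tanh(p\kappa_i)/p<1$, so by (5) both Theorem 3 and Corollary 1 apply. For $p=1$, the functional is the area of the graph, and Corollary 1 contains the theorem of Marković [12]. For $p=2$ we obtain the invex density

$$
W_2(F)=\sqrt{(1-\det F)^2+\frac{|F|^4}{\det F}} .
$$

Unlike the graph area, it tends to infinity when a cell collapses to a segment.

## 4 Conclusion and Outlook

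We classified the mesh quality densities for which fiber stationarity guarantees optimality. In dimension at least three, and in every dimension once a node density is tracked, the guarantee of [10] belongs to the convex volume functionals alone. On surfaces, the densities (2) form the only further family. A method which controls both size and shape of cells therefore cannot, for general data, certify optimality by a vanishing gradient, even together with a positive second variation.

Our results concern smooth parameterizations, and they do not assert that stationary points exist. We have not determined which densities (2) have a smooth minimizer in every fiber component of a closed surface. Also, the counterexamples use the freedom to choose both the initial mesh and the shape or target. The corresponding classification for one fixed shape, or for discrete meshes of fixed connectivity, is not addressed here.
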